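# A NOTE ON THE LOGARITHMIC TAIL OF THE MAXIMUM EXCURSION OF STOCHASTIC APPROXIMATION PROCESSES WITH STATE DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

This note determines how fast the probability of a large excursion of a Kiefer–Wolfowitz process decays when the observation errors may grow in proportion to the distance from the maximum. The proof also covers Robbins–Monro processes and vector processes.

Suppose that an observation $y(x)$ has mean $M(x)$, and that $M$ is largest at $x=0$. The process is

$$(1)\qquad x_{n+1}=x_n+a_n[y(x_n+c_n)-y(x_n-c_n)]/c_n=x_n+a_nh_n+b_n\xi_n ,$$

where $b_n=a_n/c_n$, $h_n=[M(x_n+c_n)-M(x_n-c_n)]/c_n$, and $\xi_n$ is the error in the observed difference. Kushner [9] proved that $x_n\to0$ w.p.1 and that, for even $r$,

$$(2)\qquad P[\sup_{n\ge N}|x_n|>\epsilon]\le(E|x_N|^r+\delta_{Nr})/\epsilon^r ,$$

where $\delta_{Nr}$ tends to zero with the size of the gains. He assumed that $-h_n/x_n$ lies between positive constants $K_0$ and $K$, that $a_nK\le1$, and that each conditional moment of $\xi_n$ is bounded. His $a_n$ and $b_n$ are multiples of $n^{-\alpha}$ and $n^{-\gamma}$, with $\frac12<\gamma<\alpha<1$.

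We keep the assumption on the drift, allowing a bias as well. We let $\xi_n$ be as large as $(\sigma+\tau|x_n|)\zeta$, in the sense of Section 3, where $\zeta$ is a fixed symmetric random variable. Theorem 1 gives (2) for real $r\ge2$ and gains of any form, with an explicit $\delta_{Nr}$ and an extra factor. The factor is 1 if $\tau=0$, or if $a_n/c_n^2$ is small enough, so Kushner's theorem is a special case.

The main result, Theorem 2, is that for $\tau>0$ the best choice of $r$ in this inequality gives the true logarithmic tail. Let $a_n\sim An^{-\alpha}$ and $b_n\sim Bn^{-\gamma}$, where $0<\gamma\le\alpha\le1$, $\gamma<1$ and $\alpha<2\gamma$. Let $x_1$ be bounded and let the bias decay as a power of $n$. Suppose that $-\log P[|\zeta|>t]\sim t^p$, or that $\zeta$ is bounded ($p=\infty$). Put

$$(3)\qquad \kappa=\min\Big\{\frac1{1-\gamma},\ \ 1+p\gamma,\ \ 1+\frac{2\gamma-\alpha}{1-\alpha}\Big\}.$$

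We exclude ties for the minimum, except the automatic tie of the first and third terms when $\alpha=\gamma$. Then, as $\epsilon\to\infty$,

$$(4)\qquad \log P[\sup_n|x_n|>\epsilon]\le-(J+o(1))(\log\epsilon)^\kappa$$

with an explicit $J$. This constant is finite unless $\alpha=\gamma$ and the noise is bounded and weaker than the drift. When it is finite, it is attained.

In Kushner's range of exponents, equality holds in (4) for *every* $M$ satisfying his assumption, provided that $x_1\ne0$ and the errors have the linearly growing scale described in Section 3. There $J$ does not depend on $M$, and $\kappa$ is $1+2\gamma$ for normal errors and $1/(1-\gamma)$ for bounded errors. If $\alpha<1$, the results remain true when $|x_n|$ is divided by a rate of convergence.

The closest earlier work concerns $a_n=b_n$ of order $n^{-z}$, with bounded multiplicative noise. Chen, Maguluri and Zubeldia [4] obtained Weibull tails for $z=1$, and showed that such tails are impossible for $z<1$. For $z<1$, Agrawal, Maguluri and Zubeldia ([1], Theorem 2.2) bound the squared error for all $n$, with probability $1-\delta$. Apart from logarithms of $n$, their bound is of order $n^{-z}\exp[(\log1/\delta)^u]$, for any $u>(1-z)/z$. This tail is lighter than every power only if $z>\frac12$, and their Remark 4 asks at which $z$ the true tail becomes a power law.

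For contractions in Hilbert space with martingale noise, Theorem 2 gives the exponent $u=1-z$ and the best constant. Thus the change occurs at no positive $z$. Section 5 gives the same answer for the Markov noise and general norms of [1], when the Lyapunov function has a Lipschitz gradient. Other uniform bounds are in [11], where the gains depend on the confidence level, and in [3], where the bounds depend on the data.

The supermartingale method is Kushner's. Moments of random products go back, in this connection, to Kesten [8], and are used for linear stochastic approximation with constant gain in [5]. Convergence under high moments without square summable gains is also known [10]. What we believe to be new is the exponent (3), the constant $J$, and an inequality precise enough to yield them.

## 2. Two lemmas

Throughout, $B_n$ is an increasing sequence of $\sigma$-fields and $E^{B_n}$ is conditional expectation. The first lemma is that of [9], in the form due to Robbins and Siegmund [13].

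**LEMMA 1.** *Let $W_n\ge0$ be $B_n$-measurable. Let $f_n\ge1$, $g_n\ge0$ and $R_n\ge0$ be constants such that*

$$(5)\qquad E^{B_n}W_{n+1}\le(f_n-g_n)W_n+R_n,\qquad n\ge N .$$

*Suppose that $EW_N$, $\prod f_n$ and $\sum R_n$ are finite. Then*

$$(6)\qquad P[\sup_{n\ge N}W_n>\epsilon]\le\Big(\prod_{n\ge N}f_n\Big)\Big(EW_N+\sum_{n\ge N}R_n\Big)\Big/\epsilon .$$

*If also $\sum g_n=\infty$, then $W_n\to0$ w.p.1.*

PROOF. Put $V_n=(\prod_{j\ge n}f_j)(W_n+\sum_{j\ge n}R_j)$. Then $V_n\ge W_n$ and $E^{B_n}V_{n+1}\le V_n-g_nW_n$. The maximal inequality for non-negative supermartingales gives (6). Also $V_n$, and hence $W_n$, converges w.p.1, and $\sum g_nW_n<\infty$ w.p.1. If $\sum g_n=\infty$, the limit must be zero. Q.E.D.

The second lemma evaluates the product that will appear in (6). Let $\zeta$ be symmetric and not identically zero, and write $m_r=(E|\zeta|^r)^{1/r}$. Suppose that

$$(7)\qquad \zeta\text{ is bounded }(p=\infty),\quad\text{or}\quad-\log P[|\zeta|>t]\sim t^p\text{ for some }0<p<\infty,$$

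$$(8)\qquad 0<\gamma\le\alpha\le1,\qquad\gamma<1,\qquad\alpha<2\gamma .$$

Define

$$\rho_1=\frac1\gamma,\qquad\rho_2=1+\frac1{p\gamma},\qquad\rho_3=1+\frac{1-\alpha}{2\gamma-\alpha},$$

$$\psi(y)=\log Ee^{y\zeta},\qquad\chi(y)=\sup_{u\ge0}[\log(1+yu)-u^p].$$

For $p>1$ let $p'$ be the conjugate exponent. Then $\rho_1>\rho_2$ exactly when $p>1$ and $\gamma p'<1$. The difference $\rho_3-\rho_1$ has the sign of $(\alpha-\gamma)(1-2\gamma)$. For $k,s>0$ we distinguish three cases.

| Case | Condition | $\rho$ | $\varphi(t)$ |
|---|---|---|---|
| I | $\rho_1>\rho_2$, and either $\rho_1>\rho_3$ or $\alpha=\gamma$ | $\rho_1$ | $\psi(st^{-\gamma})-kt^{-\gamma}1_{\{\alpha=\gamma\}}$ |
| II | $\rho_2>\max(\rho_1,\rho_3)$ | $\rho_2$ | $\chi(st^{-\gamma})$ |
| III | $\rho_3>\max(\rho_1,\rho_2)$ | $\rho_3$ | $\frac12s^2m_2^2t^{-2\gamma}-kt^{-\alpha}$ |

In each case $\rho>1$, and $\rho/(\rho-1)$ is the number $\kappa$ of (3). Put

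$$\lambda(k,s)=\int_0^\infty\varphi^+(t)\,dt .$$

This is positive unless we are in Case I with $\alpha=\gamma$ and $s\operatorname{ess\,sup}\zeta\le k$.

**LEMMA 2.** *Assume (7), (8) and one of Cases I–III. Let $0<k_n\le1$ and $s_n>0$, with $k_n\sim kn^{-\alpha}$ and $s_n\sim sn^{-\gamma}$. Put $F_n=E|1-k_n+s_n\zeta|^r$. Then $\lambda(k,s)$ is finite and continuous in $s$, and*

$$(9)\qquad \lim_{r\to\infty}r^{-\rho}\sum_n\log^+F_n=\lim_{r\to\infty}r^{-\rho}\sup_m\sum_{n\le m}\log F_n=\lambda(k,s).$$

PROOF. It suffices to bound the first expression from above and the second from below. The positive constants $C,c$ will not depend on $n$, $r$ or $T$.

By (7), $m_r\le Cr^{1/p}$. Since $s_nm_2\le F_n^{1/r}\le1+s_nm_r$, any fixed number of terms contributes $O(r\log r)$. We therefore discard the finitely many terms with $k_n>\frac12$.

Let $H(r,y)=\log E|1+y\zeta|^r$. This is non-negative and non-decreasing in $y\ge0$, and

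$$\log F_n=r\log(1-k_n)+H(r,s_n/(1-k_n)).$$

Hence

$$(10)\qquad -2rk_n\le\log F_n\le H(r,2s_n)-rk_n .$$

We use three bounds:

$$(11)\qquad H(r,y)\le r\log(1+Cr^{1/p}y),$$

$$(12)\qquad H(r,y)\le C+C(ry)^{p'}\qquad\text{if }p>1,$$

$$(13)\qquad H(r,y)\le C(ry)^2\qquad\text{if }ry\le1\text{ and }r^{1/p}y\le c .$$

The first is Minkowski's inequality. The second follows from $H\le\log Ee^{ry|\zeta|}$; for finite $p$, use $ry|\zeta|\le\frac12|\zeta|^p+C(ry)^{p'}$. For the third, Taylor's formula gives

$$E|1+y\zeta|^r=1+r(r-1)y^2\,E\Big[\zeta^2\int_0^1(1-u)|1+uy\zeta|^{r-2}\,du\Big].$$

If $p>1$, the power in the integrand is at most $e^{|\zeta|}$. If $p\le1$ and $c$ is small, it is at most $\exp(\frac12|\zeta|^p)$, because $\log(1+x)\le x^p/p$. This proves (13). Dominated convergence also gives $H(r,y)\sim\frac12m_2^2(ry)^2$ when $r\to\infty$, $ry\to0$ and $r^{1/p}y\to0$.

*Three ranges of $n$.* Put $\nu_1=1/\gamma$, $\nu_2=1/(p\gamma)$ and $\nu_3=1/(2\gamma-\alpha)$. By (10) and (13), there is a $T_0\ge1$ such that

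$$(14)\qquad \log F_n\le Cr^2n^{-2\gamma}-crn^{-\alpha}\qquad\text{for }n>T_0r^{\max(\nu_1,\nu_2)}.$$

The right side is negative for $n>Cr^{\nu_3}$. For $T\ge T_0$, summing (11), (12) and (14), respectively, gives

$$(15)\qquad \sum_{n\le Tr^{\nu_2}}\log^+F_n\le r^{\rho_2}\int_0^T\log(1+Ct^{-\gamma})\,dt,$$

$$(16)\qquad \sum_{Tr^{\nu_2}<n\le T_0r^{\nu_1}}\log^+F_n\le Cr^{\rho_1}\log r+CT^{1-\gamma p'}r^{\rho_2}1_{\{\gamma p'>1\}},$$

$$(17)\qquad \sum_{n>T_0r^{\max(\nu_1,\nu_2)}}\log^+F_n\le Cr^{\max(\rho_1,\rho_3)}\log r .$$

The range in (16) is empty unless $p>1$.

*Pointwise limits.* Let $\nu$ be $\nu_1$, $\nu_2$ or $\nu_3$ according to the case. Define $\varphi_r(t)=r^{\nu-\rho}\log F_n$, where $n=\lceil tr^\nu\rceil$, with the value zero at discarded terms. The sums in (9), multiplied by $r^{-\rho}$, become integrals of $\varphi_r^+$ and $\varphi_r$. We show that $\varphi_r(t)\to\varphi(t)$.

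In Case I, $rs_n\to st^{-\gamma}$ and $rk_n\to kt^{-\gamma}1_{\{\alpha=\gamma\}}$. The limit follows by dominated convergence, since $p>1$.

In Case II, $k_n\to0$ and $r^{1/p}s_n\to st^{-\gamma}$. By symmetry, $E|1+y\zeta|^r$ is within a factor 2 of $E(1+y|\zeta|)^r$. Also $P[|\zeta|>ur^{1/p}]=\exp[-r(u^p+o(1))]$ for $u>0$. Laplace's method, in the form of Varadhan's lemma, gives the limit. The required moment condition is (11) with $2r$ in place of $r$.

In Case III, $\nu_3>\max(\nu_1,\nu_2)$, so that $rs_n\to0$ and $r^{1/p}s_n\to0$. The asymptotic form of $H$ found above gives the limit.

*Lower bound.* By (10), $\varphi_r(t)\ge-Ct^{-\gamma}$ in Cases I and II. In Case III, $\varphi_r(t)\ge-Ct^{-\alpha}$ and $\alpha<2\gamma<1$. By Fatou's lemma, the lower limit of the second expression in (9) is at least $\int_0^T\varphi$, for every $T$. The set where $\varphi>0$ is empty or is an interval starting at zero; in Case I this holds because $\psi(y)/y$ is non-decreasing. Hence $\sup_T\int_0^T\varphi=\lambda$.

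*Upper bound.* In Case I, (12) gives $\varphi_r^+\le C(1+t^{-\gamma p'})$, which is integrable at zero. For $t>T_0$, (14) gives $\varphi_r^+\le Ct^{-2\gamma}$. Either $\gamma>\frac12$, or $\alpha=\gamma$ and $\varphi_r^+$ vanishes for $t>C$. Thus dominated convergence applies.

In Case II, (11) allows dominated convergence on $(0,T)$. By (16) and (17), the remaining terms contribute at most $CT^{1-\gamma p'}+o(1)$. The first term is absent if $p\le1$, and otherwise $\gamma p'>1$. Let $T\to\infty$.

In Case III, the terms with $n\le T_0r^{\max(\nu_1,\nu_2)}$ are negligible, by (15) and (16). For the others, (14) gives the integrable majorant $Ct^{-2\gamma}1_{\{t\le C\}}$.

These estimates also show that $\lambda$ is finite. It is continuous in $s$ because $\varphi^+$ is continuous and non-decreasing in $s$. Q.E.D.

## 3. Assumptions and terminology

Let $x_{n+1}=x_n+a_nh_n+b_n\xi_n$ in the real line or in a real Hilbert space. Here $a_n$ and $b_n$ are positive constants, and $x_n$ and $h_n$ are $B_n$-measurable. The Robbins–Monro process is the case $b_n=a_n$.

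For the drift we assume that, with constants $K_0>0$ and $\beta_n\ge0$,

$$(18)\qquad |x_n+a_nh_n|\le(1-a_nK_0)|x_n|+a_n\beta_n,\qquad a_nK_0\le1 .$$

Kushner's assumptions give (18) with $\beta_n=0$. So does $h_n=Q(x_n)-x_n$, if $|Q(x)|\le(1-K_0)|x|$ and $a_n\le1$. The bias term admits regression functions that are not symmetric about the maximum. If $M$ is continuously differentiable, $K_0\le-2M'(x)/x\le K$ and $a_nK\le1$, then integration of $M'$ gives (18) for the process (1), with $\beta_n=2Kc_n$.

For the noise, fix $\sigma,\tau\ge0$ and a symmetric real random variable $\zeta$. We assume, for the value or values of $r\ge2$ in question, that $m_r<\infty$ and

$$(19)\qquad E^{B_n}|z+t\xi_n|^r\le E\big|\,|z|+t(\sigma+\tau|x_n|)\zeta\,\big|^r$$

for all $B_n$-measurable $z$ and all $t\ge0$. The expectation on the right is over $\zeta$ alone. Write $S_n=\sigma+\tau|x_n|$. Condition (19) holds in each of the following situations.

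(i) *The process is scalar, $r$ is even, $E^{B_n}\xi_n=0$, and $E^{B_n}|\xi_n|^r\le(S_n/2)^r$.* Take $\zeta=\pm1$. By Jensen's inequality, subtracting a conditionally independent copy of $\xi_n$ can only increase the left side of (19). The odd moments then vanish, and the binomial theorem gives (19). With $\tau=0$, this includes Kushner's noise.

(ii) *$E^{B_n}\xi_n=0$ and $|\xi_n|\le S_n$.* Take $\zeta=\pm1$ and any $r\ge2$. We have

$$|z+t\xi_n|^r\le(|z|^2+t^2S_n^2+2t\langle z,\xi_n\rangle)^{r/2}.$$

The right side is convex in $\langle z,\xi_n\rangle\in[-|z|S_n,|z|S_n]$. Bound it by its chord, as in Hoeffding [6], and take expectations.

(iii) *In (1), $c_n\le C_0$ and $y(x)=M(x)+v(x)e$, where $0\le v(x)\le\sigma_0+\tau|x|$ and the errors $e$ are independent copies of one centered variable in $L^r$.* Take $\zeta=e-e'$, the difference of two copies, and $\sigma=\sigma_0+\tau C_0$. The function $t\mapsto E|w+te|^r$ is convex and least at zero, so it is non-decreasing for $t\ge0$. Hence each of $v(x_n\pm c_n)$ may be raised to $S_n$.

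For lower bounds only, we assume that for some $K\ge K_0$ with $a_nK\le1$, and for all $r\ge2$,

$$(20)\qquad E^{B_n}|x_{n+1}|^r\ge|x_n|^r\,E|1-a_nK+\tau b_n\zeta|^r .$$

The same monotonicity proves (20) in situation (iii), if $M$ satisfies Kushner's assumption and $v(x)\ge\tau(|x|+C_0)$. For $M(x)=-K_0x^2/4$ we may take $K=K_0$. For any symmetric $\zeta$ with all moments, the process

$$x_{n+1}=(1-a_nK_0)x_n+\tau b_n|x_n|\zeta_n ,$$

with independent copies $\zeta_n$, satisfies (18)–(20) with $K=K_0$.

We shall use the following inequality (Rio [12], Proposition 2.1). For real $y$ and $t$, centered $\zeta$, and $r\ge2$,

$$(21)\qquad (E|y+t\zeta|^r)^{2/r}\le y^2+(r-1)m_r^2t^2 .$$

## 4. Main results

Fix $0<\eta<1$ and put $\tau_\eta=\tau/(1-\eta)$. If $\tau=0$ we also allow $\eta=1$, with $\tau_\eta=0$. Define

$$\Lambda_{Nr}=\sum_{n\ge N}\log^+E|1-a_nK_0+\tau_\eta b_n\zeta|^r,$$

$$(22)\qquad \delta_{Nr}=\eta^{1-r}\sum_{n\ge N}a_nK_0\Big[\frac{\beta_n^2}{K_0^2}+(r-1)\sigma^2m_r^2\frac{b_n^2}{a_nK_0}\Big]^{r/2}.$$

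**THEOREM 1.** *Assume (18), and (19) for some $r\ge2$. Suppose that $E|x_N|^r$, $\Lambda_{Nr}$ and $\delta_{Nr}$ are finite. Then, for every $\epsilon>0$,*

$$(23)\qquad P[\sup_{n\ge N}|x_n|>\epsilon]\le e^{\Lambda_{Nr}}(E|x_N|^r+\delta_{Nr})/\epsilon^r .$$

*If $\sum a_n=\infty$, then $x_n\to0$ w.p.1. If $(r-1)\tau_\eta^2m_r^2b_n^2\le a_nK_0$ for all $n\ge N$, then $\Lambda_{Nr}=0$.*

REMARK. For Kushner's gains, with $c_n$ held fixed, (22) is a constant times

$$A^{1+r/2}\sum_{n\ge N}n^{-\alpha-r(\gamma-\alpha/2)} .$$

This is finite for every $r\ge2$ in his range of exponents, and for large $r$ whenever $\gamma>\alpha/2$. Also $\Lambda_{Nr}=0$ for small $A$. Thus his theorem is recovered, and it persists for $\tau>0$ when $A$ is small.

PROOF. Write $k_n=a_nK_0$, $q_n=1-k_n$ and $x=|x_n|$. Apply (19) with $z=x_n+a_nh_n$ and $t=b_n$. Its right side is non-decreasing in $|z|$, since $\zeta$ is symmetric. Hence, by (18),

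$$(24)\qquad E^{B_n}|x_{n+1}|^r\le E|q_nx+a_n\beta_n+b_n(\sigma+\tau x)\zeta|^r .$$

The variable on the right is the convex combination

$$(1-\eta)\,x(q_n+\tau_\eta b_n\zeta)+\eta\,[q_nx+(a_n\beta_n+\sigma b_n\zeta)/\eta].$$

Let $\Gamma_n$ be the expression in square brackets in (22). By convexity of the square,

$$(q_nx+a_n\beta_n/\eta)^2\le q_nx^2+k_n\beta_n^2/(\eta K_0)^2 .$$

So (21), followed by convexity of the power $r/2$, gives

$$E|q_nx+(a_n\beta_n+\sigma b_n\zeta)/\eta|^r\le(q_nx^2+k_n\eta^{-2}\Gamma_n)^{r/2}\le q_nx^r+k_n\eta^{-r}\Gamma_n^{r/2}.$$

Put $f_n=\max(1,E|q_n+\tau_\eta b_n\zeta|^r)$. Since $(1-\eta)f_n+\eta q_n\le f_n-\eta k_n$, we obtain

$$E^{B_n}|x_{n+1}|^r\le(f_n-\eta k_n)|x_n|^r+\eta^{1-r}k_n\Gamma_n^{r/2}.$$

Lemma 1 gives (23) and the convergence. The last assertion follows from (21) and $q_n^2\le1-k_n$. Q.E.D.

**THEOREM 2.** *Assume (18), and (19) for all $r\ge2$, with $\tau>0$. Let $x_1$ be bounded, and let $a_n\sim An^{-\alpha}$ and $b_n\sim Bn^{-\gamma}$. Assume (7), (8) and one of Cases I–III. Suppose that $\beta_n=O(n^{-\omega})$ for some $0<\omega\le\gamma-\alpha/2$. Put*

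$$X=\sup_n|x_n|,\qquad\lambda=\lambda(AK_0,B\tau),\qquad\kappa=\frac{\rho}{\rho-1},\qquad J=\frac{(\lambda\rho)^{1-\kappa}}{\kappa},$$

*with $J=\infty$ if $\lambda=0$.*

(a) *We have $x_n\to0$ w.p.1, and*

$$\limsup_{\epsilon\to\infty}\,(\log\epsilon)^{-\kappa}\log P[X>\epsilon]\le-J .$$

(b) *Suppose also that $\lambda>0$, that $P[x_1\ne0]>0$, and that (20) holds with $K=K_0$. In Case II, and in Case I with $\gamma<\alpha$, let (20) hold with any $K$. Then*

$$(25)\qquad \log P[X>\epsilon]\sim-J(\log\epsilon)^\kappa .$$

(c) *If $\alpha<1$, then (a) and (b) remain true with $X$ replaced by $\sup_n|x_n|/w_n$, where*

$$w_n=n^{-\omega}[\log(n+1)]^{1/2+1/p}.$$

PROOF. (a) Since $m_r\le Cr^{1/p}$, we have $\Gamma_n\le Cr^{1+2/p}n^{-2\omega}$. Hence, for fixed $\eta$ and large $r$,

$$\log(E|x_1|^r+\delta_{1r})\le O(r\log r).$$

By Lemma 2, $\Lambda_{1r}=[\lambda(AK_0,B\tau_\eta)+o(1)]r^\rho$. Theorem 1 therefore applies for large $r$, and gives $x_n\to0$.

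Let $\lambda'>\lambda$, and choose $\eta$ so small that $\lambda(AK_0,B\tau_\eta)<\lambda'$. Then, for all large $r$ and all $\epsilon>0$,

$$(26)\qquad P[X>\epsilon]\le\epsilon^{-r}\exp(\lambda'r^\rho).$$

Take $r=(\log\epsilon/(\lambda'\rho))^{1/(\rho-1)}$, and then let $\lambda'\downarrow\lambda$.

(b) Integrating (26), with $r+1$ in place of $r$, gives

$$EX^r\le1+r\exp[\lambda'(r+1)^\rho].$$

On the other hand, (20) gives, for every $m$,

$$EX^r\ge E|x_{m+1}|^r\ge E|x_1|^r\prod_{n\le m}E|1-a_nK+\tau b_n\zeta|^r .$$

For the values of $K$ allowed, $\lambda(AK,B\tau)=\lambda$. Also $\log E|x_1|^r\ge-Cr$. The second limit in (9) now shows that $\log EX^r\sim\lambda r^\rho$.

We use Kasahara's Tauberian theorem ([7]; [2], Theorem 4.12.7) in the following form. If $Y\ge0$ and $\log Ee^{rY}\sim\lambda r^\rho$ as $r\to\infty$, with $\lambda>0$ and $\rho>1$, then

$$-\log P[Y>y]\sim\kappa^{-1}(\lambda\rho)^{1-\kappa}y^\kappa\qquad(y\to\infty).$$

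Taking $Y=\log^+X$ gives (25).

(c) The lower bound carries over because $w_n$ is bounded. For the upper bound, we first show that there is an $\ell$ such that, for all large $r$,

$$(27)\qquad (E|x_n|^r)^{1/r}\le Cr^{1/2+1/p}n^{-\omega}\qquad\text{for }n\ge r^\ell .$$

Put $y_n=(E|x_n|^r)^{2/r}$. Apply (21) to (24), and then Minkowski's inequality in $L^{r/2}$. Since $b_n^2\le Ck_nn^{-2\omega}$, the result is

$$y_{n+1}\le(1-k_n)y_n+Dk_nn^{-2\omega}(1+y_n),\qquad D=Cr^{1+2/p}.$$

Because $\alpha<1$, there is an $n_1$, bounded by a power of $r$, such that for $n\ge n_1$

$$Dn^{-2\omega}\le\tfrac14\qquad\text{and}\qquad(1+1/n)^{2\omega}\le1+k_n/4 .$$

For these $n$, the numbers $Y_n=n^{2\omega}y_n$ satisfy $Y_{n+1}\le(1-k_n/2)Y_n+2Dk_n$. Hence

$$Y_n\le4D+Y_{n_1}\exp\Big(-\tfrac12\sum_{j=n_1}^{n-1}k_j\Big).$$

For every $n$ we have $1+y_{n+1}\le(1+D)(1+y_n)$, so $\log Y_{n_1}$ is at most a power of $r$. The sums $\sum_{j<n}k_j$ grow like $n^{1-\alpha}$. So the last term is at most 1 for $n\ge r^\ell$, if $\ell$ is large enough. This proves (27).

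Now let $L=\log\epsilon$ be large, and put $n_2=(2L^\kappa)^\ell$. For $n>n_2$, use (27) with $r=L^\kappa+\log n$, which satisfies $r^\ell\le n$. It gives

$$(E|x_n|^r)^{1/r}/w_n\le CL^{\kappa(1/2+1/p)}\le e^{L/2}.$$

By Markov's inequality,

$$\sum_{n>n_2}P[|x_n|>\epsilon w_n]\le\exp(-\tfrac12L^{\kappa+1})\sum_nn^{-L/2}.$$

For $n\le n_2$ we have $w_n\ge L^{-C}$. Therefore

$$P[\sup_n|x_n|/w_n>\epsilon]\le P[X>e^{L-C\log L}]+2\exp(-\tfrac12L^{\kappa+1}),$$

and the assertion follows from (a). Q.E.D.

## 5. Remarks

Consider the Robbins–Monro process with $a_n=b_n\sim An^{-z}$, $0<z<1$. Let $\beta_n=0$, let $x_1$ be bounded, and let the noise be as in (ii), with $\tau>K_0$. This is Case I, with $\kappa=1/(1-z)$ and

$$\lambda=\int_0^\infty[\log\cosh(A\tau t^{-z})-AK_0t^{-z}]^+\,dt .$$

By Theorem 2(c), with probability at least $1-\delta$ and for all $n$,

$$|x_n|\le n^{-z/2}[\log(n+1)]^{1/2}\exp\big[(1+o(1))(J^{-1}\log1/\delta)^{1-z}\big],$$

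where $o(1)$ refers to $\delta\to0$. The last example of Section 3 shows that neither the exponent $1-z$ nor the constant $J$ can be improved.

Theorem 2 may also be applied to a Lyapunov function of a process, which extends the exponent to Markov noise and to other norms. In $R^d$, let

$$x_{n+1}=x_n+a_n[Q(x_n,i_n)+Z_n-x_n],\qquad a_n=A(n+h)^{-z},\quad0<z<1,$$

with $x_1$ fixed and $h\ge0$. We make the following assumptions.

- The sequence $i_n$ is a finite Markov chain with transition matrix $\Pi$. The $Z_n$ are uniformly bounded martingale differences, independent of the chain.
- We have $|Q(x,i)|\le C(1+|x|)$ and $Q(x,i)-\bar Q(x)=U_x(i)-\Pi U_x(i)$, where $U_x(i)$ is Lipschitz in $x$.
- There is a function $\Phi$ with Lipschitz gradient such that $c|x|^2\le\Phi(x)\le C|x|^2$ and $\langle\nabla\Phi(x),\bar Q(x)-x\rangle\le-\mu\Phi(x)$, for some $\mu>0$.

These follow from the assumptions of [1], with the root at zero, except that only a one-sided smoothness bound on $\Phi$ is imposed there. For convex $\Phi$ the two smoothness conditions are equivalent.

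**COROLLARY.** *Under these assumptions there is a $c>0$ such that, for all large $\epsilon$,*

$$P[\sup_n|x_n|>\epsilon]\le\exp[-c(\log\epsilon)^{1/(1-z)}].$$

PROOF. We correct $\Phi$ by the solution of the Poisson equation, as in [10] and [1]. Let $B_n$ be generated by $i_1,\dots,i_n$ and $Z_1,\dots,Z_{n-1}$. Put

$$G(x,i)=\langle\nabla\Phi(x),U_x(i)\rangle,\qquad V_n=\Phi(x_n)+a_nG(x_n,i_n)+C_1a_n .$$

Since $|G|\le C(1+\Phi)$, we can choose $C_1$ and $N$ so that, for $n\ge N$,

$$\tfrac12\Phi(x_n)\le V_n\le2\Phi(x_n)+2C_1a_n .$$

We have $|x_{n+1}-x_n|\le Ca_n(1+|x_n|)$. Hence

$$|G(x_{n+1},i)-G(x_n,i)|\le Ca_n(1+\Phi(x_n)),\qquad|V_{n+1}-V_n|\le Ca_n(1+V_n).$$

Expand $\Phi(x_{n+1})$ to first order and take $E^{B_n}$. The Poisson equation produces the term $-a_n\langle\nabla\Phi(x_n),\Pi U_{x_n}(i_n)\rangle$. This cancels $a_nE^{B_n}G(x_n,i_{n+1})$. Since $a_n-a_{n+1}=O(a_n^2)$, we obtain, after increasing $N$,

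$$E^{B_n}V_{n+1}\le V_n-\mu a_n\Phi(x_n)+Ca_n^2(1+\Phi(x_n))\le(1-\mu a_n/4)V_n+Ca_n^2 .$$

Split the increments of the non-negative scalar process $V_n$, $n\ge N$, into their conditional means and the remainders. This process then satisfies (18) and (ii), with $b_n=a_n$ and $\beta_n=Ca_n$. The variables $x_1,\dots,x_N$ are bounded. Theorem 2(a), in Case I with $\alpha=\gamma=z$, completes the proof. Q.E.D.

The corollary does not identify the best constant for Markov noise. We have also not treated the boundaries between Cases I–III, or the case $\alpha=\gamma=1$, for which see [4]. Finally, (25) is a logarithmic equivalence and leaves the lower order terms in the exponent undetermined.

## REFERENCES

[1] Agrawal, S., Maguluri, S. T. and Zubeldia, M. (2026). Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999.

[2] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge Univ. Press.

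[3] Bonnerjee, S. and Ramdas, A. (2026). A general recipe for data-adaptive anytime-valid envelopes for iterative algorithms. arXiv:2610.23570.

[4] Chen, Z., Maguluri, S. T. and Zubeldia, M. (2025). Concentration of contractive stochastic approximation: additive and multiplicative noise. *Ann. Appl. Probab.* **35** 1298–1352.

[5] Durmus, A., Moulines, E., Naumov, A., Samsonov, S., Scaman, K. and Wai, H.-T. (2021). Tight high probability bounds for linear stochastic approximation with fixed stepsize. *Adv. Neural Inf. Process. Syst.* **34**.

[6] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[7] Kasahara, Y. (1978). Tauberian theorems of exponential type. *J. Math. Kyoto Univ.* **18** 209–219.

[8] Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* **131** 207–248.

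[9] Kushner, H. J. (1966). A note on the maximum sample excursions of stochastic approximation processes. *Ann. Math. Statist.* **37** 513–516.

[10] Métivier, M. and Priouret, P. (1987). Théorèmes de convergence presque sûre pour une classe d'algorithmes stochastiques à pas décroissant. *Probab. Theory Related Fields* **74** 403–428.

[11] Pham, T., Rinaldo, A. and Sarkar, P. (2025). Time-uniform concentration bounds for iterative algorithms. arXiv:2511.18273.

[12] Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* **22** 146–163.

[13] Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics* 233–257. Academic Press, New York.
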